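\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\renewcommand{\P}{\mathop{\mathbf{P}}\nolimits}
\newcommand{\eqP}{\stackrel{\mathbf{P}}{=}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks

\title{On One Limit Theorem in Multichannel Signal Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bayes test for a signal of unknown energy that may occupy one of many
Gaussian channels. Burnaev and Golubev found the limiting distribution of its statistic
under pure noise. We give a short proof of their theorem, with the same constants and the
same series for the limit. The proof rests on an exact formula for the Laplace transform
of $\exp(\xi^2/2)$, where $\xi$ is standard Gaussian. It needs no Gaussian tail estimates,
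no splitting of the sample into small and large terms, and no theory of stable laws. The
same computation covers unequal prior probabilities of the channels.
\end{abstract}

\section{Introduction}

Suppose that the $k$-th channel of a multichannel system produces the observation
\[
Y_k=S_k+\sigma\xi_k,\qquad k=1,2,\ldots,
\]
where $\sigma>0$ is known and the $\xi_k$ are independent standard Gaussian variables.
Under the hypothesis $\mathrm{H}_0$ all $S_k$ vanish. Under the alternative $\mathrm{H}_1$
exactly one of them is non-zero, and its index equals $k$ with prior probability
$\bar\pi_k^n$. Here the large parameter $n$ is the effective number of channels. A flat
prior for the unknown amplitude leads to the Bayes test, which rejects $\mathrm{H}_0$ for
large values of
\[
\sum_{k=1}^\infty\bar\pi_k^n\exp\biggl(\frac{Y_k^2}{2\sigma^2}\biggr).
\]
To choose the threshold one needs the distribution of this statistic under $\mathrm{H}_0$.
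For $n$ equally likely channels it is the distribution of
\[
\Sigma_n(\xi)=\frac1n\sum_{i=1}^n\exp\biggl(\frac{\xi_i^2}{2}\biggr).
\]
The summands have infinite mean. The main result of Burnaev and Golubev
\cite[Theorem~3]{BG} describes both the growth of $\Sigma_n(\xi)$ and its fluctuations.
Our purpose is to prove this result by a short direct computation.

Stable limits in multichannel detection go back to Dobrushin \cite{Do} for Rayleigh
channels and to Burnashev and Begmatov \cite{BB} for Gaussian ones. The limit law of
\cite{BG} also appears, up to a shift, in Bayes tests of monotonicity \cite{GP}.

The proof in \cite{BG} splits the sum at a carefully chosen level. The small terms are
controlled by their variance. The large ones are treated by inverting the Gaussian tail,
representing order statistics through exponential variables, and analyzing a stopping time.
For general summands, the passage from order statistics to a series for the stable limit is
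due to LePage, Woodroofe, and Zinn \cite{LWZ}.

The result can also be deduced from the general theorem on domains of attraction
\cite[Section~35]{GK}. One checks that the tail of $\exp(\xi_1^2/2)$ is regularly varying,
computes the norming and centering constants, and identifies the stable limit with the
series. Closely related likelihood ratios are studied through this theorem in \cite{BMX}.
Most of the work then lies in the general theorem, which is proved by truncation and
Poisson approximation \cite[Section~3.8]{Du}, or by Fourier analysis and regular variation
\cite{GH}.

We use neither route. The function $\exp(x^2/2)$ cancels the Gaussian density, and this
gives an exact formula, \eqref{eq.q} below, for the Laplace transform of one summand. The
centering and the limit are read off from it by dominated convergence. The identity behind
this formula also gives the Laplace transform of the limiting series, and the method of
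moments completes the proof.

The general idea is classical. The closest precedent known to us is de Haan's Abel--Tauber
theorem \cite{dH}, which relates the increments of a slowly growing monotone function, such
as a truncated mean, to those of its Laplace transform. Transforms of the form
$\lambda^\lambda$ go back to Landau \cite{La}. Our contribution is the observation that in
the present problem one elementary identity can replace this asymptotic theory.

Section~2 contains the statements, and the Appendix contains the proofs.

\section{Bayes test}

Let $e_1,e_2,\ldots$ be independent exponential variables with mean one, and let $\gamma$
be Euler's constant. For $n\ge2$ put
\begin{equation}\label{eq.def}
b_n=\biggl[2\log\frac{n}{\sqrt{\pi\log n}}\biggr]^{1/2},\qquad
\zeta^\circ=\sum_{k=1}^\infty\biggl(\frac1{\Gamma_k}-\frac1k\biggr)+\gamma,\qquad
\Gamma_k=e_1+\cdots+e_k.
\end{equation}
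As in \cite{BG}, we write $\varkappa_n\eqP\varkappa_n'+o(r_n)$ if the variables can be
realized on a common probability space so that $(\varkappa_n-\varkappa_n')/r_n\to0$ in
probability.

\begin{theorem}[{\cite[Theorem 3]{BG}}]\label{main}
The series in \eqref{eq.def} converges almost surely, and as $n\to\infty$
\begin{equation}\label{eq.main}
\Sigma_n(\xi)\eqP\sqrt{\frac2\pi}\biggl(b_n+\frac{\zeta^\circ}{b_n}\biggr)
+o\biggl(\frac1{\sqrt{\log n}}\biggr).
\end{equation}
\end{theorem}

The next two theorems are by-products of the proof and are not used in it. The first
identifies $\zeta^\circ$ as a shifted Landau variable and recovers the stability property
\cite[Theorem~4]{BG}. Denote
\[
\psi(\lambda)=\lambda(\log\lambda+\gamma-1),\qquad\lambda>0.
\]

\begin{theorem}\label{stab}
For all $\lambda>0$ we have $\E\e^{-\lambda\zeta^\circ}=\e^{\psi(\lambda)}$. If
$\zeta_1^\circ,\ldots,\zeta_p^\circ$ are independent copies of $\zeta^\circ$ and
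$w_1,\ldots,w_p$ are positive numbers with sum one, then
$\sum_{i=1}^p w_i(\zeta_i^\circ+\log w_i)$ has the same distribution as $\zeta^\circ$.
\end{theorem}

We turn to unequal prior probabilities. In \cite{BG} they are generated by a bounded
probability density $\bar\pi(x)$ on $(0,\infty)$ with finite entropy:
\begin{equation}\label{eq.prior}
\bar\pi_k^n=\frac{\bar\pi(k/n)}{nc_n},\qquad
c_n=\frac1n\sum_{k=1}^\infty\bar\pi\Bigl(\frac kn\Bigr),\qquad
H(\bar\pi)=\int_0^\infty\bar\pi(x)\log\frac1{\bar\pi(x)}\,dx<\infty.
\end{equation}
Call such a density \emph{regular} if it is continuous almost everywhere and
\begin{equation}\label{eq.reg}
c_n\to1,\qquad
\frac1n\sum_{k=1}^\infty\bar\pi\Bigl(\frac kn\Bigr)\log\frac1{\bar\pi(k/n)}\to H(\bar\pi).
\end{equation}
For arbitrary prior distributions $\bar\pi^n$, not necessarily of the form
\eqref{eq.prior}, let $\nu_n$ be a random index with distribution $\bar\pi^n$, and put
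\[
L_n=-\log\bigl(n\bar\pi^n_{\nu_n}\bigr),\qquad H_n=\E L_n.
\]
Thus $H_n$ is the entropy of $\bar\pi^n$ minus $\log n$.

\begin{theorem}\label{weights}
Suppose that $\max_k\bar\pi_k^n\le C/n$ for a constant $C$ and that the variables $L_n$ are
uniformly integrable. Then as $n\to\infty$
\begin{equation}\label{eq.weights}
\sum_{k=1}^\infty\bar\pi_k^n\exp\biggl(\frac{\xi_k^2}{2}\biggr)\eqP
\sqrt{\frac2\pi}\biggl(b_n+\frac{\zeta^\circ+H_n}{b_n}\biggr)
+o\biggl(\frac1{\sqrt{\log n}}\biggr).
\end{equation}
For the priors \eqref{eq.prior} with a regular density, these assumptions hold for large
$n$, and $H_n\to H(\bar\pi)$.
\end{theorem}

\begin{remark}
With $H(\bar\pi)$ in place of $H_n$, formula \eqref{eq.weights} is \cite[Theorem~5]{BG}. No
regularity is stated there, but some condition of this kind is needed. Indeed, let
$\bar\pi$ coincide with $\mathbf1_{[0,1]}$ at irrational points and with
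$\frac12\mathbf1_{[0,2]}$ at rational ones. Then $H(\bar\pi)=0$, whereas
\eqref{eq.weights} holds with $H_n=\log2$.
\end{remark}

\section*{Appendix}

We will use two textbook facts about convergence in distribution.

\emph{The method of moments} \cite[Section~3.3.5]{Du}. Suppose that $\E X_n^k\to m_k$ for
every integer $k\ge1$ and that $\limsup_k m_{2k}^{1/(2k)}/(2k)<\infty$. Then exactly one
distribution has the moments $m_k$, and $X_n$ converges to it in distribution.

\emph{Skorokhod's representation} \cite[Section~3.2]{Du}. If real variables $X_n$ converge
to $X$ in distribution, then some probability space carries copies of $X_n$ that converge
almost surely to a copy of $X$.

Let $V=\log(\eta/U)$, where $\eta$ is exponential with mean one, $U$ is uniform on $(0,1)$,
and the two are independent. Then $\E|V|<\infty$ and $\E V=1-\gamma$, so that
\[
\psi(\lambda)=-\lambda\E(V-\log\lambda).
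\]
Since $\P\{\eta>yU\}=\int_0^1\e^{-yu}\,du$, we have
\begin{equation}\label{eq.V}
1-\e^{-y}=y\P\{V>\log y\},\qquad y>0.
\end{equation}
Take $y=s\e^{x^2/2}$ with $s>0$ and integrate against the Gaussian density. The
exponentials cancel, and Fubini's theorem leaves the mean length of an interval. With
$z_+=\max\{z,0\}$,
\begin{equation}\label{eq.q}
\begin{aligned}[b]
q(s)\stackrel{\rm def}{=}1-\E\exp\bigl(-s\e^{\xi_1^2/2}\bigr)
&=\frac{s}{\sqrt{2\pi}}\int_{-\infty}^\infty\P\bigl\{x^2<2(V-\log s)\bigr\}\,dx\\
&=s\sqrt{\frac2\pi}\,\E\sqrt{2(V-\log s)_+}.
\end{aligned}
\end{equation}

To expand the square root, put $f_b(z)=b\sqrt{(b^2+2z)_+}-b^2$ for $b>0$. This function
equals $2z\big/\bigl(1+\sqrt{1+2z/b^2}\bigr)$ if $2z\ge-b^2$, and equals $-b^2$ otherwise.
Hence
\begin{equation}\label{eq.f}
|f_b(z)|\le2|z|,\qquad
f_b(z)\to z\ \text{ as $b\to\infty$, uniformly on bounded sets.}
\end{equation}

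\begin{proof}[Proof of Theorem~\ref{main}]
Define $Z_n$ by the equality $\Sigma_n(\xi)=\sqrt{2/\pi}\,(b_n+Z_n/b_n)$. Since
$b_n^2\sim2\log n$, by Skorokhod's representation it suffices to show that
$Z_n\to\zeta^\circ$ in distribution. Fix $\lambda>0$.

\smallskip
\emph{The sum.} Put $s_n=\lambda\sqrt{\pi/2}\,b_n/n$, so that
$\lambda Z_n=s_n\sum_{i=1}^n\e^{\xi_i^2/2}-\lambda b_n^2$. By the definition of $b_n$,
\begin{equation}\label{eq.s}
-\log s_n=\frac{b_n^2}{2}-\log\lambda+\varepsilon_n,\qquad
\varepsilon_n=\frac12\log\frac{2\log n}{b_n^2}\to0.
\end{equation}
We substitute this into \eqref{eq.q} and apply dominated convergence, which is justified by
\eqref{eq.f}:
\begin{equation}\label{eq.nq}
nq(s_n)=\lambda b_n^2+\lambda\E f_{b_n}(V-\log\lambda+\varepsilon_n)
=\lambda b_n^2-\psi(\lambda)+o(1).
\end{equation}
In particular, $q(s_n)=O(n^{-1}\log n)$ and $nq^2(s_n)\to0$. Therefore
\begin{equation}\label{eq.Z}
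\log\E\e^{-\lambda Z_n}=\lambda b_n^2+n\log[1-q(s_n)]\to\psi(\lambda).
\end{equation}

\emph{The series.} Its $k$-th term equals $(k-\Gamma_k)/(k\Gamma_k)$. We have
$\Gamma_k/k\to1$ almost surely and
$\sum_k k^{-2}\E|\Gamma_k-k|\le\sum_k k^{-3/2}<\infty$, so the series converges absolutely
almost surely. Let $N_n$ be the number of points $\Gamma_k$ in $(0,n]$. Since $N_n/n\to1$
almost surely,
\begin{equation}\label{eq.as}
\zeta_n\stackrel{\rm def}{=}\sum_{k=1}^{N_n}\frac1{\Gamma_k}-\log n
=\sum_{k=1}^{N_n}\biggl(\frac1{\Gamma_k}-\frac1k\biggr)
+\Biggl(\sum_{k=1}^{N_n}\frac1k-\log n\Biggr)\to\zeta^\circ\quad\text{a.s.}
\end{equation}
The points $\Gamma_k$ form a Poisson process of unit rate. That is, $N_n$ is Poisson with
mean $n$, and given $N_n$ the unordered points in $(0,n]$ are independent and uniform. This
gives the first equality below, and \eqref{eq.V} gives the second:
\begin{equation}\label{eq.zeta}
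\begin{aligned}[b]
\log\E\e^{-\lambda\zeta_n}
&=\lambda\log n-\int_0^n\bigl(1-\e^{-\lambda/t}\bigr)\,dt
=\lambda\log n-\lambda\int_0^n\P\bigl\{t>\lambda\e^{-V}\bigr\}\,\frac{dt}{t}\\
&=-\lambda\E\max\{V-\log\lambda,\,-\log n\}\to\psi(\lambda).
\end{aligned}
\end{equation}

\emph{Comparison.} Take $\lambda=k=1,2,\ldots$ in \eqref{eq.Z} and \eqref{eq.zeta}. The
$k$-th moments of $\e^{-Z_n}$ and of $\e^{-\zeta_n}$ have the same limit
$\e^{\psi(k)}\le k^k$. By the method of moments the two sequences have the same limiting
distribution, and by \eqref{eq.as} it is the distribution of $\e^{-\zeta^\circ}$. This
variable is strictly positive, so we may take logarithms and conclude that
$Z_n\to\zeta^\circ$ in distribution.
\end{proof}

\begin{remark}
The space in \eqref{eq.main} can be made to carry the underlying variables too: draw
$(e_s)$ from its conditional distribution given $\zeta^\circ$ and, for each $n$, draw
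$(\xi_1,\ldots,\xi_n)$ from its conditional distribution given $Z_n$. The coupling
necessarily depends on $n$. For one fixed sequence $\xi$, any limit of $Z_n$ in probability
would be constant by the zero--one law.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{stab}]
By \eqref{eq.zeta} with $2\lambda$ in place of $\lambda$, the variables
$\e^{-\lambda\zeta_n}$ are bounded in $L^2$. Hence \eqref{eq.as} and \eqref{eq.zeta} give
$\E\e^{-\lambda\zeta^\circ}=\e^{\psi(\lambda)}$. For
$T=\sum_i w_i(\zeta_i^\circ+\log w_i)$ it follows that
\[
\log\E\e^{-\lambda T}=\sum_{i=1}^p\bigl[\psi(\lambda w_i)-\lambda w_i\log w_i\bigr]
=\psi(\lambda).
\]
Thus $\e^{-T}$ and $\e^{-\zeta^\circ}$ both have the moments $\e^{\psi(k)}$, and these
moments determine the distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weights}]
Discard the channels with $\bar\pi_k^n=0$. Fix $\lambda>0$, keep $s_n$ and $\varepsilon_n$
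as above, and take $V$ independent of $L_n$. Put
\[
q_{nk}=q(n\bar\pi_k^ns_n),\qquad W_n=V+L_n-\log\lambda+\varepsilon_n.
\]
The variables $W_n$ are uniformly integrable, and by \eqref{eq.f}, for every $K>0$,
\[
\E|f_{b_n}(W_n)-W_n|\le\sup_{|z|\le K}|f_{b_n}(z)-z|+3\E|W_n|\mathbf1\{|W_n|>K\}.
\]
Letting $n\to\infty$ and then $K\to\infty$, we see that the left-hand side tends to zero.
So \eqref{eq.q} and \eqref{eq.s} give
\begin{equation}\label{eq.sumq}
\sum_k q_{nk}=\lambda b_n^2+\lambda\E f_{b_n}(W_n)
=\lambda(b_n^2+H_n)-\psi(\lambda)+o(1).
\end{equation}
In particular, $\E\sum_k(1-\e^{-y_k})<\infty$ for $y_k=n\bar\pi_k^ns_n\e^{\xi_k^2/2}$. Hence
$\sum_k y_k<\infty$ almost surely, and the series in \eqref{eq.weights} converges. Write
its sum as $\sqrt{2/\pi}\,[b_n+(Z_n'+H_n)/b_n]$.

The function $q$ is increasing, so \eqref{eq.nq} with $C\lambda$ in place of $\lambda$
yields $\max_k q_{nk}\le q(Cs_n)=O(n^{-1}\log n)$. Since $H_n$ is bounded,
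\eqref{eq.sumq} now shows that $\sum_k q_{nk}^2\to0$. Therefore
\[
\log\E\e^{-\lambda Z_n'}=\lambda(b_n^2+H_n)+\sum_k\log(1-q_{nk})\to\psi(\lambda).
\]
This is \eqref{eq.Z} for $Z_n'$, and \eqref{eq.weights} follows exactly as in
Theorem~\ref{main}.

It remains to consider the priors \eqref{eq.prior} with a regular density. For large $n$
the probability densities $g_n(x)=n\bar\pi^n_{\lceil nx\rceil}$ are bounded by a constant
$C$. They converge to $\bar\pi$ almost everywhere, and hence in $L^1$ by Scheff\'e's lemma.
Consequently, for every bounded continuous function $u$,
\[
\E u(L_n)=\int_{\{g_n>0\}}u(-\log g_n)\,g_n\,dx\to
\int_{\{\bar\pi>0\}}u(-\log\bar\pi)\,\bar\pi\,dx.
\]
Thus $L_n$ converges in distribution to a variable with mean $H(\bar\pi)$. By
\eqref{eq.reg} the means converge as well:
\[
H_n=\log c_n+\frac1{nc_n}\sum_{k=1}^\infty\bar\pi\Bigl(\frac kn\Bigr)
\log\frac1{\bar\pi(k/n)}\to H(\bar\pi).
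\]
Non-negative integrable variables that converge in distribution, and whose means converge
to the finite mean of the limit, are uniformly integrable \cite[Theorem~3.6]{Bi}. Applying
this to $L_n+\log C\ge0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG}
Burnaev, E.V. and Golubev, G.K., On One Problem in Multichannel Signal Detection,
\emph{Probl. Inf. Transm.}, 2017, vol.~53, no.~4; arXiv:1712.06335.

\bibitem{Do}
Dobrushin, R.L., A Statistical Problem Arising in the Theory of Detection of Signals in the
Presence of Noise in a Multi-Channel System and Leading to Stable Distribution Laws,
\emph{Theory Probab. Appl.}, 1958, vol.~3, no.~2, pp.~161--173.

\bibitem{BB}
Burnashev, M.V. and Begmatov, I.A., On a Problem of Signal Detection Leading to Stable
Distributions, \emph{Theory Probab. Appl.}, 1990, vol.~35, no.~3, pp.~556--560.

\bibitem{GP}
Golubev, Yu. and Pouet, C., Multi-level Bayes and MAP Monotonicity Testing,
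arXiv:1909.09517, 2019.

\bibitem{LWZ}
LePage, R., Woodroofe, M., and Zinn, J., Convergence to a Stable Distribution via Order
Statistics, \emph{Ann. Probab.}, 1981, vol.~9, no.~4, pp.~624--632.

\bibitem{GK}
Gnedenko, B.V. and Kolmogorov, A.N., \emph{Limit Distributions for Sums of Independent
Random Variables}, Cambridge, MA: Addison-Wesley, 1954.

\bibitem{BMX}
Battey, H., McCullagh, P., and Xiang, D., Non-standard Boundary Behaviour in Two-Component
Mixture Models, arXiv:2407.20162, 2024.

\bibitem{Du}
Durrett, R., \emph{Probability: Theory and Examples}, Cambridge: Cambridge Univ. Press,
2019, 5th ed.

\bibitem{GH}
Geluk, J.L. and de Haan, L., Stable Probability Distributions and Their Domains of
Attraction: A Direct Approach, \emph{Probab. Math. Statist.}, 2000, vol.~20, no.~1,
pp.~169--188.

\bibitem{dH}
de Haan, L., An Abel--Tauber Theorem for Laplace Transforms, \emph{J. London Math.
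Soc.~(2)}, 1976, vol.~13, no.~3, pp.~537--542.

\bibitem{La}
Landau, L., On the Energy Loss of Fast Particles by Ionization, \emph{J. Phys. USSR}, 1944,
vol.~8, pp.~201--205.

\bibitem{Bi}
Billingsley, P., \emph{Convergence of Probability Measures}, New York: Wiley, 1999, 2nd ed.

\end{thebibliography}

\end{document}
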